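# Linear Radii Are Minimax Optimal for Group Conditional Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-conditional online conformal prediction (G-OCP) builds intervals that cover a prescribed fraction of the labels in each of several overlapping groups, on an arbitrary data stream. Current methods usually make the radius linear in group membership, and Bharti et al. (2026) asked whether richer models give stronger coverage. We show that, for every collection of groups, any deterministic method with nontrivial quantile regret can be converted into a linear one with the same worst-case coverage error and regret, up to universal constants. Randomized methods convert too, at a logarithmic cost in regret, even if they control only expected coverage. We also determine the optimal guarantee. For $k$ groups, level $\alpha$, horizon $T$ and regret budget $\sqrt{k\alpha T}\lesssim R\le\alpha T$, the minimax cumulative coverage error is of order $(\alpha T/R)\,V(R^2/\alpha T)$. Here $V$ is the value of the vector balancing game on the membership vectors, which we identify, within a factor of two, with a martingale local time.

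## 1 Introduction

Predictions that inform consequential decisions should come with a reliable measure of uncertainty. Conformal prediction supplies one for exchangeable data (Vovk et al., 2005). Online conformal prediction (OCP) drops exchangeability and controls the fraction of missed labels along an arbitrary stream (Gibbs and Candès, 2021).

An overall fraction can hide poor coverage of a subpopulation, so G-OCP controls the fraction within each of $k$ overlapping groups. Its standard methods are GCACI (Ramalingam et al., 2025), its variants (Angelopoulos et al., 2025; Lyu and Cheung, 2026), and the parameter-free POGO (Bharti et al., 2026). All are built on a radius $\langle\theta_t,c_t\rangle$, where $c_t$ is the membership vector. Their bounds on the cumulative coverage error are of order $\sqrt T$ or $2^k$.

These bounds do not say what is achievable for a given collection of groups. They also leave open the question with which Bharti et al. close: can a richer model for the radius do better? There is reason to expect so. A linear method commits to $k$ numbers, whereas a general one can treat each of up to $2^k$ intersections separately, and can randomize.

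**Contributions.** Our results hold for every collection of binary or soft groups and every norm on their errors.

1. We prove that linear radii are universal (Theorem 3). Any method with nontrivial regret can be replaced by a deterministic linear method with the same coverage guarantee, up to a constant that does not depend on the number of groups.
2. We determine the minimax tradeoff between group coverage and regret up to universal constants (Theorem 4). It is a rescaling of one function $V$, for which we give a martingale formula (Theorem 1).
3. We show that an unknown score range costs only an additive logarithm in coverage (Proposition 5). We also locate a goal that does need a richer model: low regret within every group (Proposition 6).

### 1.1 Related Work

**Online conformal prediction.** Bastani et al. (2022) obtained group coverage with a randomized nonlinear method. Liu et al. (2026) derived marginal coverage from linearized regret, and POGO extends their approach to groups. Lee et al. (2026) related coverage-type objectives to Blackwell approachability. Ramalingam et al. (2025) proved an $\Omega(\sqrt T)$ lower bound with soft groups, but for the iterates of gradient descent only. For marginal coverage, Gui et al. (2026) and M. Liu (2026) quantified what tight coverage constraints cost on i.i.d. data. We know of no earlier matching bounds for an arbitrary collection of groups.

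**Vector balancing.** Spencer (1977) introduced the balancing game. Bárány (1979) found its infinite-horizon value for finite sets within a factor of two. We borrow his idea of convexifying the positions that a strategy can reach. Czerwiński et al. (2026) analyzed the Euclidean greedy rule, and Guillen and Kobzar (2026) studied long-horizon asymptotics for vectors in the Euclidean ball. Theorem 1 covers all finite horizons.

**Universal algorithms.** Srebro et al. (2011) showed that mirror descent attains nearly optimal regret. Their uniformly smooth potentials cannot certify errors below $\sqrt T$, which is the regime of interest here. We use a weaker property, and one of our constructions adapts the entropic barrier of Bubeck and Eldan (2015).

## 2 Problem Setting

At time $t$ we see a prediction $\hat Y_t$ and report $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$, which is empty if $\tau_t<0$. We then observe the score $S_t=|Y_t-\hat Y_t|$. Fix $\alpha\in(0,1/2]$ and a horizon $T\ge3$ with $\alpha T\ge1$. Scores lie in $[0,1]$ until Section 4.2. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

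**Group coverage.** Before choosing $\tau_t$ we see a membership vector $c_t$ from a known nonempty set $\mathcal C\subseteq[0,1]^k$. Group 1 contains everyone, so $c_{t,1}=1$. A *stream* is a finite sequence in $\mathcal C\times[0,1]$. Let
$$e_t=\mathbf 1\{S_t>\tau_t\}-\alpha,\qquad G_t=\sum_{i\le t}e_ic_i .$$
If $T_j=\sum_{t\le T}c_{t,j}$, the miscoverage error of group $j$ is $\mathsf{MisCov}_T(j)=|G_{T,j}|/T_j$. We measure $G_t$ in an arbitrary norm $\|\cdot\|$. For example, $\max_j|x_j|/b_j$ gives each group its own tolerance $b_j$.

**Regret.** Empty and full intervals alone can achieve coverage, so we also track the quantile loss $\ell(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$. We evaluate it at the projection $\bar\tau_t$ of $\tau_t$ onto $[0,1]$. Thus radii above 1 are cut to 1, and empty intervals are charged as radius 0. For a window $I$ of consecutive rounds, let
$$\mathsf{Reg}_I(j)=\max_{u\in[0,1]}\sum_{t\in I}c_{t,j}\,[\ell(\bar\tau_t,S_t)-\ell(u,S_t)].$$
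The constant radius 1 has regret at most $\alpha T$, so $\alpha T$ is the trivial level.

**Methods.** A *method* chooses $\tau_t$ from the past, $c_t$ and private randomness in any way. Further covariates do not help in the worst case, since a stream may use one fixed input per membership vector. A *$(B,R)$-method* satisfies
$$\|\mathbb E\,G_t\|\le B\qquad\text{and}\qquad \mathbb E\,\mathsf{Reg}_{[1,t]}(1)\le R$$
on every fixed stream of length $t\le T$. A method is *linear* if it is deterministic and $\tau_t=\langle\theta_t,c_t\rangle$, with $\theta_t$ chosen before $c_t$ is seen.

## 3 Group Coverage via Vector Balancing

A method that reports only empty or full intervals chooses the sign of $e_t$. This suggests Spencer's game, in which vectors $c_1,c_2,\ldots\in\mathcal C$ arrive and a deterministic strategy immediately gives each a sign $\sigma_t$. Its value is
$$V(n)=\inf_{\text{strategies}}\ \sup_{m\le n,\ c_1,\dots,c_m}\Big\|\sum_{t\le m}\sigma_tc_t\Big\|.$$
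For real $x>0$ we write $V(x)=V(\lceil x\rceil)$.

Let $\mathbb B$ be the unit ball of the dual norm, and define
$$\mathfrak L(n)=\sup\ \mathbb E\sum_{t=1}^n\Big(|\langle\Theta_t,c_t\rangle|-|\langle\Theta_{t-1},c_t\rangle|\Big).$$
The supremum is over $\mathbb B$-valued martingales $\Theta_0,\dots,\Theta_n$ and predictable $c_t\in\mathcal C$, on finite probability spaces. A summand has positive conditional mean only if $\Theta_t$ can fall on either side of $c_t^\perp$. So $\mathfrak L(n)$ is the largest discrete local time that a martingale can collect on these hyperplanes.

**Theorem 1 (Balancing and local time).** *For every $\mathcal C$, every norm and every $n$,*
$$\tfrac12\mathfrak L(n)\le V(n)\le\mathfrak L(n).$$

A balancing strategy need not be linear, and its intervals are uninformative. The next section removes both defects.

## 4 Optimal Group Coverage with Linear Radii

Our reductions all pass through one kind of object. Call a convex function $F:\mathbb R^k\to[0,\infty]$ with $F(0)<\infty$ an *$\epsilon$-flat potential* if
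$$\min_{\sigma=\pm1}\{F(x+\sigma c)-\sigma a\}\le F(x)+\epsilon\qquad\text{for all }x\in\mathbb R^k,\ c\in\mathcal C,\ |a|\le3. \tag{1}$$
Roughly, $F$ has little curvature along $c$ wherever its slope along $c$ is moderate. Elsewhere it may be arbitrarily steep. We write $\mathrm{rad}_F(m)=\sup\{\|x\|:F(x)\le m\}$.

---

**Algorithm 1: Flat-Potential Adaptive Thresholds (FLAT)**

**Input:** $\epsilon\in(0,1/10]$, a finite $\epsilon$-flat potential $F$, and a set of groups $J\ni1$.

**Initialize:** $G_0=0$, and $w_1=0$ in $\mathcal W=\{w\in[0,1]^{J\times\{0,2\}}:\sum_{j,u}w_{j,u}\le1\}$.

For $t=1,2,\dots$:

1. Choose a subgradient $v_t\in\partial F(G_{t-1})$.
2. Observe $c_t$. Set $\rho_t=\epsilon+\sum_{j,u}w_{t,j,u}c_{t,j}$ and $b_t=\sum_{j,u}w_{t,j,u}c_{t,j}\,u$.
3. Report $\tau_t=(\langle v_t,c_t\rangle+b_t)/\rho_t$.
4. Observe $e_t$. Set $G_t=G_{t-1}+e_tc_t$ and $r_{t,j,u}=c_{t,j}(u-\bar\tau_t)e_t$.
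5. Let $w_{t+1}$ be the Euclidean projection of $w_t+\frac{\epsilon}{2|J|}r_t$ onto $\mathcal W$.

---

When $J=\{1\}$, neither $\rho_t$ nor $b_t$ depends on $c_t$, so FLAT is linear.

**Proposition 2 (FLAT guarantee).** *Let $M=2F(0)+4|J|/\epsilon+30\epsilon\alpha T$. On every stream of length at most $T$, FLAT satisfies $F(G_t)\le M$, and $\mathsf{Reg}_I(j)\le2M$ for all $j\in J$ and all windows $I$.*

*If $F$ takes infinite values and $\mathrm{rad}_F(2M)<\infty$, then FLAT run on a finite modification of $F$ has the same regret bound and $\|G_t\|\le2\,\mathrm{rad}_F(2M)$.*

### 4.1 Universality and the Minimax Rate

Every method with nontrivial regret yields a flat potential. Assign to each stream a cost equal to a multiple of its length minus the method's regret on it. The convex envelope of this cost, viewed as a function of $\mathbb E\,G_t$, is flat after scaling. Running FLAT on it gives our first main result.

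**Theorem 3 (Linear radii are universal).** *Suppose a $(B,R)$-method exists. Let $\lambda=2$ if it is deterministic and $\lambda=2\ln T$ otherwise, and assume*
$$\sqrt{\alpha T}\le R\le\frac{\alpha T}{14400\,\lambda}.$$
*Then some linear method satisfies, on every stream of length at most $T$ and every window $I$,*
$$\|G_t\|\lesssim B\qquad\text{and}\qquad\mathsf{Reg}_I(1)\lesssim\lambda R .$$

Flat potentials and balancing strategies can also be converted into each other. Let $B^\star(R)$ be the infimum of $B$ over deterministic $(B,R)$-methods, and $B^{\rm lin}(R)$ the infimum over linear ones.

**Theorem 4 (Minimax group coverage).** *For every $\mathcal C$ and every norm:*

*(a) If $44\sqrt{k\alpha T}\le R\le\alpha T$, then*
$$B^\star(R)\ \asymp\ B^{\rm lin}(R)\ \asymp\ \frac{\alpha T}{R}\,V\!\Big(\frac{R^2}{\alpha T}\Big).$$

*(b) If $k\le\alpha T$, then $B^\star(\infty)\asymp B^{\rm lin}(\infty)\asymp V(\alpha T)$.*

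*(c) The lower bound in (a) holds whenever $\sqrt{\alpha T}\le R\le\alpha T$, and the one in (b) holds for all $k$. Under the hypotheses of Theorem 3, randomized methods obey the lower bound in (a) with $\lambda R$ in place of $R$.*

**Richer models.** Theorem 3 answers the question of Bharti et al. for methods with nontrivial regret, with any number of groups. Theorem 4(b) answers it for deterministic methods with no regret guarantee, provided $k\le\alpha T$. In both cases a richer model gains at most a constant factor in worst-case coverage.

**Randomization.** Theorem 3 assumes only that expected errors are small on fixed streams. Its conclusion holds pathwise, and hence against adaptive adversaries. This contrasts with vector balancing, where randomization helps exponentially on fixed sequences (Alweiss et al., 2021). Some regret assumption is necessary: reporting the empty interval with probability $\alpha$, and the full one otherwise, gives $\mathbb E\,G_t=0$.

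**Varying $R$.** Put $\beta=\alpha T/R$. The optimal error is $\beta V(\alpha T/\beta^2)$, the value of a balancing game with steps $\beta$ times longer and $\beta^2$ times fewer. For one group $V$ is constant, and the tradeoff is $BR\asymp\alpha T$.

### 4.2 Implementation Details

**Unknown score range.** Allow arbitrary scores $S_t\ge0$. Let $D_t$ be the least power of two that is at least $\max\{1,S_1,\dots,S_{t-1}\}$. Report $D_t$ times the radius proposed by FLAT. Give FLAT the score $S_t/D_t$ if $S_t\le D_t$, and otherwise skip the update. This preserves linearity.

**Proposition 5.** *Suppose FLAT guarantees $\|G_t\|\le B$, and $\mathsf{Reg}_I(j)\le R$ on all windows, for scores in $[0,1]$. Then the rescaled method satisfies*
$$\|G_t\|\le B+\log_2(D_{T+1})\sup_{c\in\mathcal C}\|c\|.$$
*With radii projected onto $[0,D_t]$, its regret on group $j$ against every $u\ge0$ is at most $2D_{T+1}(R+1)$.*

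Under POGO's growth condition $S_t\le Dt^q$, the price in coverage is therefore an additive $O(\ln T)$.

**Explicit potentials.** We do not know how to compute the optimal potential efficiently in general. Two useful ones are explicit, and we describe them for the maximum norm.

The first is $F(x)=\epsilon^{-1}\ln\big(k^{-1}\sum_j\cosh\epsilon x_j\big)$. Its second derivative along any $c$ is at most $\epsilon$, so it is flat. Also $\|x\|_\infty\le F(x)+\ln(2k)/\epsilon$. With $\epsilon=\min\{1/10,\sqrt{\ln(2k)/\alpha T}\}$, both error and regret are $O(\sqrt{\alpha T\ln2k}+\ln2k)$.

The second, for finite $\mathcal C$, is the quadratic program
$$F(x)=\min\Big\{\epsilon\sum_cy_c^2:\ \sum_cy_cc=x,\ |y_c|\le2/\epsilon\Big\}.$$
To verify (1), add to $y_c$ a sign $\sigma$ with $\sigma(2\epsilon y_c-a)\le0$. This potential gives error $O(|\mathcal C|/\epsilon)$. Bárány's theorem gives $\lim_nV(n)\ge|\mathcal C|/2$, so it attains the rate in Theorem 4(a) once $R^2/\alpha T$ is large enough.

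**Table 1.** Bounds on $T_j\,\mathsf{MisCov}_T(j)$ for $k\ge2$, omitting constants that depend on $D$ and $q$. Here $\eta$ is a learning rate.

| Method | Scores | Bound |
|---|---|---|
| GCACI | $S_t\le D$ | $\sqrt{T(k+1/\eta)}$ |
| N-GCACI | $S_t\le D$ | $\min\{\sqrt{Tk(1+1/\eta)},\,2^k(1+1/\eta)\}$ |
| POGO | $S_t\le Dt^q$ | $\sqrt{\alpha T_j\ln kT}+\ln kT$ |
| FLAT, first potential | $S_t\le Dt^q$ | $\sqrt{\alpha T\ln k}+\ln kT$ |
| FLAT, optimal potential | $S_t\le Dt^q$ | $(\alpha T/R)\,V(R^2/\alpha T)+\ln T$ |

Unlike POGO's bound, ours use the horizon and do not adapt to the realized $T_j$.

### 4.3 Where a Richer Model Is Needed

So far, regret has been measured on the whole stream. One may also want each group to do as well as its own best constant radius. With $J=[k]$, FLAT reports a ratio of two linear functions of $c_t$, as in sleeping-experts methods (Blum and Lykouris, 2020).

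**Proposition 6.** *(a) In Theorem 4(a), and in Theorem 3 when $R\ge\sqrt{k\alpha T}$, FLAT with $J=[k]$ attains the same coverage bound, and the same regret bound on every group and window.*

*(b) There are five binary groups for which every linear method has $\max_j\mathsf{Reg}_{[1,T]}(j)\ge\alpha T/432$ on some stream.*

## 5 Examples

We illustrate the theory in the maximum norm.

**Proposition 7.** *Let $\mathcal C=\{(1,w):w\in A\}$ with $A\subseteq[0,1]$. For $\delta\in(0,1]$, let $P(\delta)$ be the largest size of a $\delta$-separated subset of $A$. Then*
$$\tfrac1{36}\min\{P(\delta),n\delta\}\le V(n)\le P(\delta)+n\delta .$$

**One soft group.** If $P(\delta)$ has order $\delta^{-\kappa}$, then $V(n)$ has order $n^{\kappa/(1+\kappa)}$. By Theorem 4(a), the optimal error has order
$$\sqrt{\alpha T}\,\big(\sqrt{\alpha T}/R\big)^{(1-\kappa)/(1+\kappa)} .$$
Cantor sets realize every $\kappa\in(0,1)$. Without a regret constraint, every polynomial rate between $T^{-1}$ and $T^{-1/2}$ for $\|G_T\|/T$ is therefore minimax for some collection of groups. For $A=[0,1]$, no deterministic method improves on $\sqrt{\alpha T}$.

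**Unrestricted binary groups.** Let $\mathcal C=\{1\}\times\{0,1\}^{k-1}$. The map $x\mapsto(x_1,\sum_{j\ge2}2^{1-j}x_j)$ does not increase the norm and sends $\mathcal C$ onto a dyadic grid. Proposition 7 thus gives $V(n)\gtrsim\min\{2^k,\sqrt n\}$. Conversely, $V(n)\le2^{k-1}$ by alternating signs on each vector, and $V(n)\le\sqrt{2n\ln2k}$ (Spencer, 1977).

Up to a factor $\sqrt{\ln2k}$, the optimal error in Theorem 4(a) is therefore $\min\{2^k\alpha T/R,\sqrt{\alpha T}\}$. So the late crossover that Bharti et al. observed between the $\sqrt T$ and $2^k$ bounds is a property of the problem.

## 6 Conclusion

For every collection of groups, linear radii attain the optimal worst-case tradeoff between coverage and regret, and one balancing game determines that tradeoff. The constants we prove are large, and the optimal potential may be expensive to compute. Our results leave open guarantees that adapt to realized group sizes. They also leave open whether richer models help when $k>\alpha T$ and regret is allowed to be of trivial order.

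## A Proofs

### A.1 Proof of Theorem 1

**Lower bound.** Fix a strategy, a martingale and a predictable sequence. We build a random input for the strategy. At step $t$, let $\sigma_t$ be the sign it would give $c_t$ after the input built so far. Append $c_t$ only if $\sigma_t\langle\Theta_t,c_t\rangle>0$.

The signed sum $X_t$ is adapted and $\sigma_t$ is predictable. By the martingale property,
$$\mathbb E\|X_n\|\ge\mathbb E\langle\Theta_n,X_n\rangle=\sum_t\mathbb E\big(\sigma_t\langle\Theta_t,c_t\rangle\big)_+=\frac12\sum_t\mathbb E\big[|\langle\Theta_t,c_t\rangle|+\sigma_t\langle\Theta_{t-1},c_t\rangle\big].$$
Since $\sigma_t\langle\Theta_{t-1},c_t\rangle\ge-|\langle\Theta_{t-1},c_t\rangle|$, we get $V(n)\ge\mathfrak L(n)/2$.

**Upper bound.** Let $\phi_m(\theta)\ge0$ be the supremum defining $\mathfrak L(m)$, restricted to $\Theta_0=\theta$. With $m$ rounds left and current sum $x$, we maintain
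$$\langle\theta,x\rangle+\phi_m(\theta)\le\mathfrak L(n)\qquad\text{for all }\theta\in\mathbb B.$$
This holds initially and implies $\|x\|\le\mathfrak L(n)$.

Given $c$, we concavify as in Aumann and Maschler (1995). Let $\psi(\theta)$ be the supremum of $\mathbb E[\phi_{m-1}(\Theta)+|\langle\Theta,c\rangle|]$ over finitely supported $\Theta\in\mathbb B$ with mean $\theta$. Then $\psi$ is concave, and concatenating martingales gives
$$\phi_{m-1}(\theta)\le\psi(\theta)-|\langle\theta,c\rangle|\le\phi_m(\theta).$$
Hence $\sup_\theta\min_{|z|\le1}[\langle\theta,x-zc\rangle+\psi(\theta)]\le\mathfrak L(n)$. The bracket is concave in $\theta$ and affine in $z$, and $[-1,1]$ is compact. By the minimax theorem (Fan, 1953), one $z$ works for all $\theta$.

Choose $\sigma$ with $\sigma z\le0$, so that $|\sigma+z|\le1$. Then
$$\langle\theta,x+\sigma c\rangle+\phi_{m-1}(\theta)\le\langle\theta,x-zc\rangle+|\langle\theta,c\rangle|+\phi_{m-1}(\theta)\le\mathfrak L(n).\qquad\blacksquare$$

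### A.2 Proof of Proposition 2

**One round.** Let $x=G_{t-1}$, $\sigma=\operatorname{sign}e_t$ and $y=\rho_t\bar\tau_t-b_t\in[-2,2]$. If $\tau_t>1$ then $\sigma=-1$, and if $\tau_t<0$ then $\sigma=1$. Therefore
$$\sigma(\langle v_t,c_t\rangle-y)=\sigma\rho_t(\tau_t-\bar\tau_t)\le0 .$$
Apply (1) with $a=y+2\epsilon\sigma$. The sign $-\sigma$ fails, because the subgradient inequality gives
$$F(x-\sigma c_t)+\sigma a\ge F(x)-\sigma\langle v_t,c_t\rangle+\sigma y+2\epsilon\ge F(x)+2\epsilon .$$
So $\sigma$ succeeds, and $F(x+\sigma c_t)\le F(x)+\sigma y+3\epsilon$. By convexity, $F(G_t)\le F(x)+ye_t+3\epsilon|e_t|$. Since $ye_t=\epsilon\bar\tau_te_t-\langle w_t,r_t\rangle$,
$$F(G_t)-F(G_{t-1})+\langle w_t,r_t\rangle\le4\epsilon|e_t|. \tag{2}$$

**Summation.** The set $\mathcal W$ has squared diameter 2, and $\|r_t\|_2^2\le4|J||e_t|$. With step size $\eta=\epsilon/(2|J|)$, the projected gradient bound (Zinkevich, 2003) gives, for every window $I$ and $w\in\mathcal W$,
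$$\sum_{i\in I}\langle w-w_i,r_i\rangle\le\frac1\eta+\frac\eta2\sum_{i\in I}\|r_i\|_2^2\le\frac{2|J|}\epsilon+\epsilon\sum_{i\in I}|e_i| .$$
Let $A$ be the sum of $|e_i|$ over the whole stream. Adding (2) yields
$$F(G_t)+\sum_{s<i\le t}\langle w,r_i\rangle\le F(G_s)+\frac{2|J|}\epsilon+5\epsilon A. \tag{3}$$

For either value of $e_i$ we have $r_{i,1,2}=(2-\bar\tau_i)e_i\ge|e_i|-3\alpha$. Apply (3) to the whole stream, with $w$ the unit vector at $(1,2)$. As $5\epsilon\le1/2$, we get $A\le6\alpha T+2F(0)+4|J|/\epsilon$. Consequently,
$$2|J|/\epsilon+5\epsilon A\le M-F(0).$$
Now (3) with $s=0$ and $w=0$ gives $F(G_t)\le M$. With unit vectors $w$, it then gives $\sum_{i\in I}c_{i,j}(u-\bar\tau_i)e_i\le2M$ for $u\in\{0,2\}$, and hence for all $u\in[0,2]$. This bounds the regret, because $\ell(\bar\tau_i,S_i)=(S_i-\bar\tau_i)e_i$ and $\ell(u,S_i)\ge(S_i-u)e_i$.

**Infinite values.** Let $b=\mathrm{rad}_F(2M)$, which is positive by (1) at $x=0$. Define
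$$\tilde F(x)=\inf_y\{F(y)+(2M/b)\|x-y\|\}.$$
This function is finite and convex, with $0\le\tilde F\le F$. It is flat: apply (1) at $y$ and shift $x$ and $y$ together. Running FLAT on $\tilde F$ gives $\tilde F(G_t)\le M$. So some $y$ has $F(y)\le2M$ and $\|G_t-y\|\le b$, whence $\|G_t\|\le2b$. $\blacksquare$

### A.3 Proof of Theorem 3

Take $F$ and $\epsilon=1440\lambda R/(\alpha T)$ from Lemma B.2. Whenever $R^2\ge|J|\alpha T$,
$$M\le20\lambda R+\frac{4|J|\alpha T}{1440\lambda R}+43200\lambda R\lesssim\lambda R .$$
Hence $\mathrm{rad}_F(2M)\lesssim B$. Apply Proposition 2 with $J=\{1\}$. $\blacksquare$

### A.4 Proof of Theorem 4

Clearly $B^\star\le B^{\rm lin}$.

**Upper bounds.** For (a), use Lemma B.3 with $\epsilon=R/(120\alpha T)$ and $n=\lceil R^2/\alpha T\rceil\ge k$, so that $\beta=24000\,\alpha T/R$. For any $J\subseteq[k]$,
$$M=480|J|\alpha T/R+R/4\le R/2 .$$
Also $2R/\beta\le n$, so $\mathrm{rad}_F(2M)\le8\beta V(n)$. Proposition 2 gives regret at most $R$ and $\|G_t\|\le16\beta V(n)$.

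For (b), take $\epsilon=1/10$, $J=\{1\}$ and $n=\lceil\alpha T\rceil\ge k$. Then $\beta=2000$ and $M\le43n$, so again $\|G_t\|\le16\beta V(n)$.

**Lower bound for small regret.** Under the hypotheses of Theorem 3, take $F$ from Lemma B.2 and $n=\lceil\lambda^2R^2/\alpha T\rceil$. Then $3n/\epsilon\le\lambda R$, and Lemma B.4 gives
$$V(n)\le2\epsilon\,\mathrm{rad}_F(11\lambda R)\le5\epsilon B=\frac{7200\lambda R}{\alpha T}\,B .$$
This proves the randomized claim. With $\lambda=2$ and the monotonicity of $V$, it proves the lower bound in (a) for $\sqrt{\alpha T}\le R\le\alpha T/28800$.

**Lower bound without regret.** Take a deterministic $(B,\infty)$-method and restart it every $T$ rounds. For a stream $h$ of length $t$, put $x(h)=8G_t$ and $s(h)=\alpha t$. Then $\|x(h)\|\le8B(1+s(h)/\alpha T)$.

Given $h$ and $c$, append $(c,0)$ until the new errors sum to at least $1/4$ in absolute value. Covered rounds lower this sum by $\alpha$. A miss that occurs while it exceeds $-1/4$ lifts it above $1/4$. So at most $\lceil1/(4\alpha)\rceil\le1/\alpha$ rounds are appended.

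By Lemma B.1 with $a=0$, the envelope satisfies $\min_\sigma F(x+\sigma c)\le F(x)+1$, and $F(0)=0$. Choosing these signs shows $V(n)\le8B(1+n/\alpha T)$, and so $V(\alpha T)\le24B$. This is the lower bound in (b). It also gives the one in (a) for $\alpha T/28800\le R\le\alpha T$. $\blacksquare$

### A.5 Proofs of Propositions 5–7

**Proposition 5.** The rounds given to FLAT form a valid stream, with unchanged errors $e_t$. Each skipped round at least doubles $D_t$, so there are at most $\log_2D_{T+1}$ of them. This proves the coverage bound.

The retained rounds with $D_t=2^i$ form a window. On it, any $u>2^i$ loses at least as much as $2^i$, so the window contributes regret at most $2^iR$. A skipped round costs at most $S_t\le D_{t+1}$, and these values $D_{t+1}$ are distinct powers of two. Summing the two geometric series finishes the proof. $\blacksquare$

**Proposition 6.** Part (a) follows from the bounds on $M$ in Sections A.3 and A.4 with $|J|=k$.

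For (b), draw the set of active groups uniformly and independently from six options. The sets $\{1,2\},\{1,3\},\{1,2,3\}$ have score $1/3$, and the sets $\{1,4\},\{1,5\},\{1,4,5\}$ have score $2/3$. In every round, linear radii satisfy
$$\tau_{12}+\tau_{13}-\tau_{123}=\tau_{14}+\tau_{15}-\tau_{145}.$$
So one of the six radii is at distance at least $1/18$ from its score, also after projection. The expected total loss is thus at least $\alpha T/108$. Groups 2 to 5 together contain every round, and each has a constant radius with zero loss. One of them has expected regret at least $\alpha T/432$. $\blacksquare$

**Proposition 7.** Let $w_1<\dots<w_P$ be a largest $\delta$-separated subset of $A$. For the upper bound, assign each $w\in A$ to a $w_i$ within distance $\delta$, and alternate signs within each class. Consecutive pairs cancel up to $2\delta$, and at most $P$ terms are unpaired.

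For the lower bound, let $U_t$ be the martingale on $\{-1,w_1,\dots,w_P,2\}$ that starts at $w_1$, always jumps to an adjacent point, and is absorbed at $-1$ and $2$. Take $\Theta_t=(-U_t,1)/3$, and $c_t=(1,U_{t-1})$ until absorption. Then
$$3\mathfrak L(n)\ge\Sigma:=\mathbb E\sum_{t\le n}|U_t-U_{t-1}| .$$
If $U_n$ is unabsorbed with probability at least $1/6$, then $\Sigma\ge n\delta/6$.

Otherwise $\mathbb P(U_n=2)\ge1/6$, since eventual absorption at 2 has probability at least $1/3$. The process $|U_t-w_i|$ drifts only on steps taken from $w_i$. Therefore
$$\Sigma=\sum_i\big(\mathbb E|U_n-w_i|-|w_1-w_i|\big)=\sum_i2\,\mathbb E(U_n-w_i)_+\ge P/3 .$$
Theorem 1 completes the proof. $\blacksquare$

## B Useful Lemmas

### B.1 Convex envelopes

Let $\mathcal H$ be a set with maps $x:\mathcal H\to\mathbb R^k$ and $s:\mathcal H\to[0,\infty)$. Its *envelope* is the convex function
$$F(x)=\inf\Big\{\sum_ip_is(h_i):\ \sum_ip_ix(h_i)=x\Big\},$$
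where the infimum is over finite convex combinations and $\inf\emptyset=\infty$. A bound $\|x(h)\|\le b_0+b_1s(h)$ on $\mathcal H$, with $b_1>0$, implies $\|x\|\le b_0+b_1F(x)$.

**Lemma B.1.** *Fix $c$, $a$ and $\epsilon\ge0$. Suppose that for every $h$ there are $h'$ and $|z|\ge2$ with $x(h')=x(h)+zc$ and $s(h')\le s(h)+az+\epsilon$. Then $\min_\sigma\{F(x+\sigma c)-\sigma a\}\le F(x)+\epsilon$ for all $x$.*

*Proof.* Take a convex combination representing $x$. For some sign $\sigma$, the indices with $\operatorname{sign}z_i=\sigma$ have total weight at least $1/2$. The sum $Z$ of $p_i|z_i|$ over these indices is then at least 1. For each of them, move weight $p_i/Z$ from $h_i$ to $h_i'$. The new combination represents $x+\sigma c$, and its cost has grown by at most $\sigma a+\epsilon$. Take the infimum over combinations. $\blacksquare$

### B.2 A flat potential from a conformal method

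**Lemma B.2.** *Under the hypotheses of Theorem 3, let $\epsilon=1440\lambda R/(\alpha T)\le1/10$. There is an $\epsilon$-flat $F$ with*
$$F(0)\le10\lambda R\qquad\text{and}\qquad\mathrm{rad}_F(m)\le B\Big(1+\frac m{10\lambda R}\Big).$$

*Proof.* Restart the method every $T$ rounds. For a fixed stream $h$ of any length $t$, define
$$x(h)=\mathbb E\,G_t,\qquad s(h)=10\lambda\Big(R+\frac{2Rt}T-\mathbb E\sum_{i\le t}\big[\ell(\bar\tau_i,S_i)-\ell(\tfrac12,S_i)\big]\Big).$$
There are at most $1+t/T$ runs of the method, so $\|x(h)\|\le B(1+t/T)$ and $s(h)\ge10\lambda Rt/T$. The envelope $F$ therefore satisfies both stated bounds. It remains to prove flatness.

Fix $h$ and $c$, and let $\tau$ be the method's next radius. Write
$$d(S)=\mathbb P(\tau<S)-\alpha,\qquad Q(S)=\mathbb E\,\ell(\bar\tau,S)-\ell(\tfrac12,S),\qquad\gamma=\epsilon/9 .$$
Appending $(c,S)$ changes $x$ by $d(S)c$ and changes $s$ by $\gamma\alpha/8-10\lambda Q(S)$. We claim that for all $|a|\le3$ and $|z|\le2$, some $S\in[0,1]$ satisfies
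$$(a+2\gamma z)\,d(S)+\gamma\,d(S)^2+10\lambda Q(S)\ge\gamma\alpha/8. \tag{4}$$

**Case 1: the method is deterministic.** Let $m=a+\gamma(2z+1-2\alpha)+20(\frac12-\bar\tau)$. The first two terms total at most 8 in absolute value.

If $m\ge0$, then $\bar\tau<1$ and we take $S=1$, which gives $d=1-\alpha$. If $m<0$, then $\bar\tau>0$ and we take $S=0$, which gives $d=-\alpha$. In both cases $Q=(\frac12-\bar\tau)d$ and $d^2=\alpha(1-\alpha)+(1-2\alpha)d$. The left side of (4) equals $md+\gamma\alpha(1-\alpha)\ge\gamma\alpha/2$.

**Case 2: the method is randomized.** For $u\in[0,\frac12]$ put
$$f(u)=(1-\alpha)\,\mathbb P(\tau<u)+\alpha\,\mathbb P(\tau\ge1-u).$$
Direct evaluation gives $(1-\alpha)Q(0)+\alpha Q(1)=0$. The function $Q$ is Lipschitz. Its derivative is almost everywhere $\mathbb P(\tau<S)$ below $\frac12$ and $-\mathbb P(\tau\ge S)$ above $\frac12$. Hence
$$(1-\alpha)Q(u)+\alpha Q(1-u)=\int_0^uf .$$
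Let $U$ be the minimum of $\frac12$ and an exponential variable of rate $\lambda$. Independently, set $S=U$ with probability $1-\alpha$ and $S=1-U$ otherwise. Since $e^{-\lambda/2}=1/T$,
$$\mathbb E\,Q(S)=\int_0^{1/2}f(u)e^{-\lambda u}du\ge0,\qquad\mathbb E f(U)\le\lambda\,\mathbb E\,Q(S)+\frac1T .$$
Moreover $|\mathbb E\,d(S)|\le\mathbb Ef(U)$. The branch $S=1-U$ alone gives $\mathbb E\,d(S)^2\ge\alpha/4-2\,\mathbb Ef(U)$. The left side of (4) thus has mean at least
$$\gamma\alpha/4-9\,\mathbb Ef(U)+10\lambda\,\mathbb E\,Q(S)\ge\gamma\alpha/4-9/T\ge\gamma\alpha/8,$$
because $\gamma\alpha T=160\lambda R\ge72$. Some value of $S$ therefore satisfies (4).

**Iteration.** Start from $h$ with $z=0$. While $|z|<2$, append a round that satisfies (4) for the current stream, and add $d(S)$ to $z$. By telescoping, the current stream $h'$ always has
$$x(h')=x(h)+zc,\qquad s(h')\le s(h)+az+\gamma z^2 .$$
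The process stops, since $s$ tends to infinity with the length. At that point $2\le|z|\le3$, so $\gamma z^2\le\epsilon$. Lemma B.1 gives (1). $\blacksquare$

### B.3 A flat potential from a balancing strategy

**Lemma B.3.** *Let $0<\epsilon\le1/10$, $\beta=200/\epsilon$ and $n\ge1$. There is an $\epsilon$-flat $F$ with $F(0)=0$ and*
$$\mathrm{rad}_F(m)\le2\beta V(n)\Big(1+\frac{2m/\beta+2k}n\Big).$$

*Proof.* **The envelope.** Take a strategy with value at most $2V(n)$, and restart it every $n$ rounds. Let $\mathcal H$ consist of all finite plays of this strategy and of its negation. Let $x(h)$ be the signed sum and $s(h)$ the length. The envelope $\Psi$ is even, with $\Psi(0)=0$, $\Psi(\pm c)\le1$, and
$$\|x\|\le2V(n)\,(1+\Psi(x)/n). \tag{5}$$

Fix $c$, $\delta>0$ and $x$ with $\Psi(x)<\infty$. Take a combination that represents $x$ at cost at most $\Psi(x)+\delta$. Let $p$ be the weight of its plays that answer $c$ with $+1$. Appending $c$ to a suitable fraction of the plays shows that
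$$\Psi(x+uc)\le\Psi(x)+\delta+|u|\qquad\text{for }u\in[p-1,p]. \tag{6}$$

**Smoothing.** Work in $E=\operatorname{span}\mathcal C$, where the domain of $\Psi$ has nonempty interior $\Omega$. Let $\mu_\theta$ have density proportional to $e^{\langle\theta,x\rangle-\Psi(x)}$. The measure $\mu_0$ exists by (5). Let $\Lambda(\theta)=\ln\mathbb E_{\mu_0}e^{\langle\theta,X\rangle}$, and let $\Phi$ be its convex conjugate.

A log-concave probability density has exponential tails (Brazitikos et al., 2014, Ch. 2), so the domain of $\Lambda$ is open. For such an exponential family, $\nabla\Lambda$ is a diffeomorphism onto $\Omega$ (Brown, 1986, Ch. 3). At $x=\nabla\Lambda(\theta)$, which is the mean of $\mu_\theta$,
$$\nabla\Phi(x)=\theta,\qquad\nabla^2\Phi(x)=\operatorname{Cov}(\mu_\theta)^{-1},\qquad\Phi(x)=\mathrm{KL}(\mu_\theta\|\mu_0).$$
The function $\Phi$ is lower semicontinuous, and $\Phi(0)=0$ by symmetry. If $x\notin\Omega$, some $\xi$ has $\langle\xi,X-x\rangle<0$ almost surely. Taking $\theta=t\xi$ with $t\to\infty$ shows $\Phi(x)=\infty$.

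Define $F(x)=\beta\,\Phi(x/\beta)$ on $E$, and $F=\infty$ elsewhere.

**Curvature.** Suppose $|\langle\theta,c\rangle|\le4$. Write $X\sim\mu_\theta$ as $Y+Uc$ with $Y\perp c$, and let $g$ be the conditional density of $U$ given $Y$. By (6), for every $u_0$,
$$1\ge g(u_0)\,e^{-\delta}\int_{p-1}^pe^{-5|u|}du\ge g(u_0)\,e^{-\delta}\,\frac{1-e^{-5}}5 .$$
Letting $\delta\to0$ gives $g\le5.1$. A density bounded by $b$ has variance at least $1/(12b^2)$, so $\operatorname{Var}(U\mid Y)\ge1/400$.

By the law of total variance, $\xi^\top\operatorname{Cov}(\mu_\theta)\,\xi\ge\langle\xi,c\rangle^2/400$ for all $\xi$. Taking $\xi=\operatorname{Cov}(\mu_\theta)^{-1}c$ gives
$$|\langle\nabla\Phi(x),c\rangle|\le4\quad\Longrightarrow\quad c^\top\nabla^2\Phi(x)\,c\le400. \tag{7}$$

**Flatness.** Given $x\in\Omega$ and $|a|\le3$, choose $\sigma$ with $\sigma(\langle\nabla\Phi(x),c\rangle-a)\le0$. Put
$$\varphi(u)=\Phi(x+\sigma uc)-\Phi(x)-\sigma au .$$
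Then $\varphi'(0)\le0$, and (7) gives $\varphi''\le400$ wherever $0\le\varphi'\le1$. So $\varphi'(u)\le400u$ and $\varphi(u)\le200u^2$ for $0\le u\le1/400$, as long as the segment stays in $\Omega$. It cannot leave $\Omega$, since lower semicontinuity would make $\Phi$ finite at the exit point.

Thus $\beta\varphi(1/\beta)\le200/\beta=\epsilon$, which is (1) at $\beta x$. At all other points $F=\infty$, and (1) is trivial.

**Size.** Convexity gives $\Psi(x/2)\le\Psi(x)/2$, so
$$\int e^{-\Psi/2}\le\int e^{-\Psi(x/2)}dx\le2^k\int e^{-\Psi}.$$
That is, $\mathbb E_{\mu_0}e^{\Psi/2}\le2^k$. Now use Jensen's inequality and the variational bound $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$. For $x\in\Omega$ they give
$$\Psi(x)\le\mathbb E_{\mu_\theta}\Psi\le2\Phi(x)+2k .$$
Combining this with (5) proves the bound on $\mathrm{rad}_F$. $\blacksquare$

### B.4 A balancing strategy from a flat potential

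**Lemma B.4.** *If $F$ is $\epsilon$-flat with $0<\epsilon\le1$, then $V(n)\le2\epsilon\,\mathrm{rad}_F(F(0)+3n/\epsilon)$.*

*Proof.* Let $L=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Fix $c$ and $x$ with $F(x)<\infty$, and let $\sigma$ be the sign given by (1) with $a=0$. Write $\Delta_i=F(x+i\sigma c)-F(x+(i-1)\sigma c)$, so that $\Delta_1\le\epsilon$.

Suppose $\Delta_i\le3i\epsilon$ for some $i<L$. Apply (1) at $x+i\sigma c$ with $a=\sigma(3i+2)\epsilon$. The backward step fails, since $-\Delta_i+(3i+2)\epsilon>\epsilon$. Hence $\Delta_{i+1}\le3(i+1)\epsilon$. By induction,
$$F(x+L\sigma c)\le F(x)+3\epsilon L^2\le F(x)+3/\epsilon .$$
Choosing signs in this way keeps $F\big(L\sum_{t\le m}\sigma_tc_t\big)\le F(0)+3n/\epsilon$ for all $m\le n$. Dividing the resulting norm bound by $L$ proves the lemma. $\blacksquare$
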